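\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for the Stochastic Damped and Regularized L-BFGS Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Wu, Chan and Lam have stated an explicit bound on the mean squared gradient norm of their stochastic damped and regularized L-BFGS method for nonconvex problems. This paper gives a short, self-contained proof of that bound. One formula for the quadratic form of the update controls both ends of the spectrum, and one telescoping sum completes the argument. The printed statement is false without three corrections. Two concern the definitions of constants. The third is an upper bound on the initial scaling, which the original proof uses but the original algorithm does not enforce. This bound is automatic for convex losses, and clipping secures it for nonconvex losses. With these corrections we obtain the stated step size, inequality and iteration complexity exactly. Counterexamples show that none of the three can be omitted.
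\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tochastic} quasi-Newton methods multiply a sampled gradient by an approximate inverse Hessian. For nonconvex problems, their analysis has two parts. The eigenvalues of the approximation are first confined to a fixed positive interval. A descent inequality is then summed over the iterations, as for stochastic gradient descent \cite{GL}.

In particular, \cite{Wang} has carried out this plan for a limited memory BFGS (L-BFGS) method with the damping of \cite{Powell}. In \cite{Chen}, damping is combined with the regularization of \cite{RES}, and the resulting method is called Sd-REG-LBFGS. The main result there, Theorem~1, bounds $\frac1N\sum_{k<N}\E\norm{\nabla f(x_k)}^2$ explicitly for step sizes of order $k^{-\upsilon}$.\footnote{All statements about \cite{Chen} refer to its arXiv version.} Its proof follows \cite{Wang} and rests on four lemmas. They give positive definiteness, an upper spectral bound by expanding the damped gradient difference, a lower spectral bound by estimating the inverse update term by term, and an almost sure convergence result quoted from earlier work.

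Later work has treated related methods. In \cite{Lotfi}, the initial scaling is clipped, the eigenvalues of the inverse update are estimated, and the complexity theorem of \cite{Wang} is invoked. For deterministic L-BFGS, \cite{Mannel} uses dimension-free spectral bounds, while \cite{Li} uses a trace and determinant potential. Both also safeguard the scaling. We know of no other proof of the inequality in \cite{Chen}, and the closest argument remains that of \cite{Wang}. The contributions of this paper are the following.

\begin{itemize}
\item Spectral bounds: A single identity replaces the three matrix lemmas (Lemma~1). No inverse update formula, matrix square root, trace or determinant is needed.
\item Convergence: A single telescoping sum gives the exact inequality of \cite{Chen} (Theorem~1). We use neither almost sure convergence nor the bound on the second moment of the gradient assumed in \cite{Chen}.
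\item Corrections: The printed theorem needs three corrections, listed at the end of Section~II. In particular, the method with its original scaling can stall away from every stationary point (Proposition~1).
\end{itemize}

The descent inequality and summation by parts are standard, and we use them as in \cite[Sec.~2.1]{Wang} with different weights. The identity in Lemma~1 comes from the classical description of a Schur complement as a partial minimum \cite[App.~A.5.5]{BV}. Clipping is taken from \cite{Lotfi}.

Section~II describes the method and the assumptions. Section~III contains the whole proof. Section~IV gives the counterexamples, and Section~V concludes.

\textit{Mathematical Notation}: $\norm{\cdot}$ is the Euclidean norm or the associated operator norm. For symmetric matrices, $A\preceq B$ means that $z^TAz\le z^TBz$ for all $z$.

\section{Problem Formulation}

We minimize $f(x)=\E[F(x,\Xi)]$ over $\mathbb{R}^n$, where $\nabla f$ is $L_f$-Lipschitz and $f^l:=\inf f>-\infty$. As in \cite[Theorem~1]{Chen}, the interval between curvature updates is one. From a fixed $x_0$, the method computes
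\begin{equation}
x_{k+1}=x_k-\eta_kB_k^{-1}\bar g_k,\quad
\bar g_k=\frac1m\sum_{i=1}^m\nabla F(x_k,\xi_{k,i}),
\end{equation}
with $B_0=B_1=I$. The correction pairs are $s_0=y_0=0$ and, for $j\ge1$, the displacement $s_j=x_j-x_{j-1}$ together with the average $y_j$ of $\nabla F(x_j,\xi)-\nabla F(x_{j-1},\xi)$ over a batch drawn no later than iteration $j$.

Fix a memory size $M\ge1$ and constants $\beta,\gamma,\delta>0$ with $0.8\delta\ge\gamma$. The scaling proposed in \cite{Chen} is
\begin{equation}\label{tau}
\tau_{j+1}=\max\left\{\frac{y_j^Ty_j}{s_j^Ty_j}+\gamma,\ \beta\right\}.
\end{equation}
For $(s,y)=(s_j,y_j)$, put $b=\tau_{j+1}+\delta$ and
\begin{equation}\label{theta}
\theta=\begin{cases}
\dfrac{(0.8b-\gamma)s^Ts}{b\,s^Ts-s^Ty},&s^Ty\le(0.2b+\gamma)s^Ts,\\[2mm]
1,&\text{otherwise}.
\end{cases}
\end{equation}
With $\tilde y=\theta y+(1-\theta)bs-\gamma s$, this pair defines the update
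\begin{equation}\label{update}
B^+=B-\frac{Bss^TB}{s^TBs}+\frac{\tilde y\tilde y^T}{s^T\tilde y}+\gamma I.
\end{equation}
For $k\ge2$, the matrix $B_k$ is obtained from $\tau_kI$ by applying (\ref{update}) for $j=\max\{0,k-M\},\dots,k-1$. In the cases that \cite{Chen} leaves undefined, we set $\tau_{j+1}=\beta$ if $s_j^Ty_j=0$, and $B^+=B+\gamma I$ if $s=0$.

\textit{Assumption 1}. Each $F(\cdot,\xi)$ is of class $C^2$, with $\norm{\nabla^2F}\le\rho$. Consequently, $\norm{y_j}\le\rho\norm{s_j}$.

\textit{Assumption 2}. Given the past, which determines $x_k$ and $B_k$, the $m$ sample gradients in $\bar g_k$ are independent. Each has mean $\nabla f(x_k)$ and mean squared error at most $\sigma^2$.

\textit{Assumption 3}. The scalings satisfy $\beta\le\tau_k\le\beta+\rho+\gamma$.

Assumption~3 holds for every $F$ if (\ref{tau}) is clipped at $\beta+\rho+\gamma$. It holds without clipping if each $F(\cdot,\xi)$ is convex. Indeed, then $y=As$ for an averaged Hessian $0\preceq A\preceq\rho I$, so that $y^Ty\le\rho s^Ty$.

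With $a=(\beta+\delta)/5$, the constants for memory size $M$ are
\begin{align*}
Q&=\max_{\beta\le\tau\le\beta+\rho+\gamma}
\left\{\frac{5(\rho+\gamma)^2}{\tau+\delta}+5(\tau+\delta)\right\},\\
w&=1+\sqrt{(Q+5\rho)/a},\\
\tilde Q&=\frac{w^{2M}}{\beta}
+\frac{w^{2M}-1}{Q+5\rho+2\sqrt{a(Q+5\rho)}},\\
Q_U&=\beta+\rho+\gamma+M(Q+5\rho+\gamma),\\
Q_L&=\max\{\tilde Q^{-1},\gamma\}.
\end{align*}
By convexity, the maximum defining $Q$ is attained at an endpoint, which is how \cite{Chen} writes it.

\begin{remark}
This formulation corrects \cite{Chen} in three places.
\begin{enumerate}
\item[(i)] Assumption~3 is asserted in the proof of \cite[Lemma~2]{Chen} as a consequence of (\ref{tau}). It does not follow, because $s^Ty$ can be positive and arbitrarily small relative to $y^Ty$.
\item[(ii)] The printed $Q_L$ has $\gamma^{-1}$ in place of $\gamma$, although the bound behind this entry is $B_k\succeq\gamma I$.
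\item[(iii)] The printed $f^l$ is the random quantity $\min_{k<N}f(x_k)$. We use a lower bound on $f$, as \cite{Wang} does.
\end{enumerate}
Section~IV shows that the theorem fails if any one of these corrections is undone.
\end{remark}

\section{The Proposed Proof}

\subsection{Bounds on the Hessian Approximation}

The key observation is that damping prescribes the component of $\tilde y$ along $s$ and only shrinks the component orthogonal to $s$.

\textit{Lemma 1}. Under Assumptions 1 and 3, $Q_LI\preceq B_k\preceq Q_UI$ for all $k\ge2$.

\textit{Proof}. Suppose that $B\succeq\lambda I$ with $0<\lambda\le\beta$. We claim that
\begin{equation}\label{onestep}
\max\{\lambda/w^2,\gamma\}I\preceq B^+\preceq B+(Q+\rho+\gamma)I.
\end{equation}
Since $B_k$ arises from $\tau_kI$ by at least one and at most $M$ updates, and $\beta w^{-2M}\ge\tilde Q^{-1}$, the claim implies the lemma.

The case $s=0$ is clear. Otherwise rescale the pair so that $\norm{s}=1$, which does not change (\ref{update}). Write $\tilde y=ps+e$ with $e\perp s$. From (\ref{theta}) we have $0<\theta\le1$ and
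\[
p=\max\{s^Ty-\gamma,\ b/5\}\ge a,\qquad \norm{e}\le\theta\norm{y}\le\rho.
\]
Minimizing a quadratic in one variable shows that
\begin{equation}\label{form}
\begin{aligned}
z^TB^+z={}&\min_{\alpha\in\mathbb{R}}\,(z-\alpha s)^TB(z-\alpha s)\\
&+(\tilde y^Tz)^2/p+\gamma\norm{z}^2.
\end{aligned}
\end{equation}
Hence $B^+\succeq\gamma I$. Taking $\alpha=0$ gives the upper bound in (\ref{onestep}), because
\[
\norm{\tilde y}^2/p\le p+\rho^2/p\le\rho+b/5+5\rho^2/b\le\rho+Q.
\]

For the remaining bound, let $u$ be the component of $z$ orthogonal to $s$, and put $h=\tilde y^Tz/p$ and $r=\rho/a$. As $\norm{z-\alpha s}\ge\norm{u}$ and $p\ge\lambda/5$, (\ref{form}) gives
\[
z^TB^+z\ge\lambda(\norm{u}^2+h^2/5).
\]
Moreover, $s^Tz=h-e^Tu/p$, so $\norm{z}\le(1+r)\norm{u}+|h|$. By the Cauchy--Schwarz inequality,
\[
\norm{z}^2\le[(1+r)^2+5]\,(\norm{u}^2+h^2/5).
\]
The bracket is at most $w^2$, since taking $\tau=\beta$ in the definition of $Q$ gives $w^2\ge(Q+5\rho)/a\ge r^2+5r+25$. This proves (\ref{onestep}). \hfill$\square$

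\subsection{Convergence Result}

We write $\bar\eta$ for the parameter called $\eta_0$ in \cite{Chen}, to distinguish it from the first step size.

\textit{Theorem 1}. Let Assumptions 1--3 hold, let $\bar\eta>0$ and $0.5<\upsilon<1$, and take
\begin{equation}\label{step}
\eta_k=\frac{\bar\eta Q_U^{-1}}{k^\upsilon+d},\qquad d=(L_f/2)\bar\eta Q_L^{-2}.
\end{equation}
Then $\sup_k\E f(x_k)<\infty$. For every $M_f\ge\sup_k\E f(x_k)$ and every $N\ge2$,
\begin{equation}\label{main}
\begin{aligned}
\frac1N\sum_{k=0}^{N-1}&\E\norm{\nabla f(x_k)}^2
\le\frac{[(N-1)^\upsilon+d]^2(M_f-f^l)}{\bar\eta Q_U^{-2}(N-1)^\upsilon N}\\
&+\frac{L_fQ_L^{-2}\sigma^2\bar\eta\,[(N-1)^{1-\upsilon}-1]}{2m(1-\upsilon)N}.
\end{aligned}
\end{equation}
In particular, for $0<\epsilon<1$, the left side is at most $\epsilon$ after $N=O(\epsilon^{-1/(1-\upsilon)})$ iterations.

\textit{Proof}. Put $f_k=\E f(x_k)$, $G_k=\E\norm{\nabla f(x_k)}^2$ and $V=L_f\sigma^2/(2mQ_L^2)$. The expectations are finite, since each $x_k$ is square integrable by induction. From $Q_L\le\beta+\delta$ and $Q_U\ge Q\ge5(\beta+\delta)$ we get
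\begin{equation}\label{small}
\kappa:=Q_U/Q_L\ge5,\qquad q_k:=L_f\eta_k/Q_L\le2/\kappa\le1.
\end{equation}

Let $k\ge2$, $g=\nabla f(x_k)$ and $H=B_k^{-1}$, and let $\E_k$ denote expectation given the past. Lipschitz continuity of $\nabla f$, Assumption~2 and Lemma~1 give
\begin{align*}
\E_kf(x_{k+1})-f(x_k)
&\le-\eta_kg^THg+\tfrac{L_f}{2}\eta_k^2\norm{Hg}^2+V\eta_k^2\\
&\le-\eta_k(1-q_k/2)\norm{g}^2/Q_U+V\eta_k^2,
\end{align*}
where we used $H^2\preceq H/Q_L$ and then $H\succeq I/Q_U$. Since $1-q/2\ge1/(1+q)$ on $[0,1]$, it follows that
\begin{equation}\label{descent}
G_k\le c_k(f_k-f_{k+1}+V\eta_k^2),\qquad c_k:=\frac{Q_U}{\eta_k}+\kappa L_f.
\end{equation}
Thus $f_{k+1}\le f_k+V\eta_k^2$, and $\sum\eta_k^2<\infty$ gives $\sup_kf_k<\infty$.

The weights $c_k$ increase. For $k\ge1$, the inequalities $(k^\upsilon+d)^2/k^\upsilon\ge k^\upsilon+2d$ and $\kappa\ge5$ yield
\begin{equation}\label{weights}
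W_k:=\frac{\bar\eta k^{-\upsilon}}{\eta_k^2}
\ge\frac{Q_U}{\eta_k}+\frac{\kappa^2L_f}{2}\ge c_k+4L_f.
\end{equation}
Let $\Delta=M_f-f^l$ and $D_k=M_f-f_k\in[0,\Delta]$. By (\ref{descent}) and (\ref{weights}),
\[
G_k\le c_kD_{k+1}-c_{k-1}D_k+V\bar\eta k^{-\upsilon}\qquad(k\ge2).
\]
For $k=0,1$ we use $G_k\le2L_f\Delta$, which follows from
\[
f^l\le f\big(x-\nabla f(x)/L_f\big)\le f(x)-\norm{\nabla f(x)}^2/(2L_f).
\]
Adding these bounds, we obtain
\[
\sum_{k=0}^{N-1}G_k\le(c_{N-1}+4L_f)\Delta+V\bar\eta\int_1^{N-1}t^{-\upsilon}\,dt.
\]
The coefficient of $\Delta$ is at most $W_{N-1}$, and division by $N$ gives (\ref{main}). Its right side is $O(N^{\upsilon-1}+N^{-\upsilon})=O(N^{\upsilon-1})$, which proves the last assertion. \hfill$\square$

\begin{remark}
The proof in \cite{Chen} sums with the weights $W_k$. These are undefined at $k=0$ and decrease while $k^\upsilon<d$, whereas its summation by parts needs increasing weights. The smaller weights $c_k$ avoid both difficulties. The margin $4L_f$ in (\ref{weights}) pays for the two initial gradient steps, to which the spectral bounds need not apply.
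\end{remark}

\begin{remark}
The algorithm in \cite{Chen} also allows pairs formed from iterates averaged over intervals of length $L$. They still satisfy $\norm{y}\le\rho\norm{s}$, so Lemma~1 applies after the first $2L$ steps. Bounding each of these steps by $G_k\le2L_f\Delta$ gives (\ref{main}) with the extra term $4(L-1)L_f\Delta/N$, and hence the same complexity.
\end{remark}

\section{Counterexamples}

This section justifies the three corrections and is not used in the proof above. All examples are deterministic, with $F=f$, $\sigma=0$ and $M=1$. The gradients along the iterates are bounded, so the second moment assumption of \cite{Chen} holds as well.

\subsection{The Initial Scaling}

Near a saddle, the search direction can approach a direction of zero curvature. The scaling (\ref{tau}) then grows and stops the progress of the method. We follow the slope of the search direction, a device used in \cite{AO} to show that scaled L-BFGS can fail on a nonsmooth convex function.

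\textit{Proposition 1}. There are a smooth, compactly supported $f:\mathbb{R}^2\to\mathbb{R}$, a point $x_0$ and admissible parameters with $\gamma=1$ such that the method with the unclipped scaling (\ref{tau}) and the step sizes (\ref{step}) has $\norm{\nabla f(x_k)}\ge1/2$ for all $k$.

Here the two definitions of $Q_L$ agree, and the right side of (\ref{main}) tends to zero under either definition of $f^l$. Thus both the inequality and the complexity bound fail without Assumption~3.

\textit{Proof}. Let $\mu>0$ be a sufficiently small absolute constant. All constants implied by $O(\cdot)$ below are absolute. Take $\gamma=1$, $\delta=2$, $\beta=1/\mu$ and $x_0=(0.9\mu,1)$. Let $f(u,v)=uv$ on $[-2,2]^2$. Extend $f$ smoothly with compact support, including a bump steep enough that
\[
\rho=L_f=\max\norm{\nabla^2f}\ge(\beta+\delta)/\mu^2.
\]
By (\ref{small}), $\eta_k\le\mu^2$ for all $k$. We run the method on $uv$ with these step sizes and check at the end that it stays in the square.

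We show by induction that
\[
x_k=v_k(\psi_k,1),\qquad x_{k+1}-x_k=-v_k\lambda_k(1,\phi_k),
\]
where $v_k>0$ and
\begin{gather}
0<\phi_k\le\psi_k\le\mu,\qquad 0<\lambda_k\le2\mu\psi_k,\label{ind1}\\
|\phi_k/\psi_k-1/9|\le1/18\quad\text{if }k\ge2.\label{ind2}
\end{gather}
Note that (\ref{ind1}) implies $v_{k+1}=v_k(1-\lambda_k\phi_k)>0$ and
\begin{equation}\label{psi}
(1-2\mu)\psi_k\le\psi_{k+1}=\frac{\psi_k-\lambda_k}{1-\lambda_k\phi_k}\le\psi_k.
\end{equation}
The gradient at $x_k$ is $v_k(1,\psi_k)$. For $k=0,1$ we therefore have $\phi_k=\psi_k\ge\mu/2$ and $\lambda_k=\eta_k$, so (\ref{ind1}) holds.

Let $k\ge2$, and write $\psi=\psi_k$ and $\phi=\phi_{k-2}$. The pair defining $B_k$ is a multiple of $s=(1,\phi)$, $y=(\phi,1)$. Hence
\[
t:=1/\tau_k=\min\{\mu,\ 2\phi/(1+\phi)^2\}.
\]
By (\ref{psi}), $\psi_{k-2}=(1+O(\mu))\psi$, so both $\phi$ and $t$ are $O(\psi)$. The first case of (\ref{theta}) applies and gives $\theta=0.8+O(\psi)$. Therefore
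\[
t\tilde y=\big(0.2+O(\psi),\ 0.8t+0.2\phi+O(\psi^2)\big),
\]
and $ts^T\tilde y=0.2+O(\psi)$. Substitution into (\ref{update}) yields
\[
tB_k=\begin{pmatrix}0.2+O(\psi)&\omega\\ \omega&1+O(\psi)\end{pmatrix},
\]
with $\omega=0.8(t-\phi)+O(\psi^2)$. Solving $\lambda_kB_k(1,\phi_k)^T=\eta_k(1,\psi)^T$ by Cramer's rule, we find
\begin{align}
\lambda_k&=(5+O(\psi))\eta_kt,\nonumber\\
\phi_k&=0.2\psi+0.8(\phi-t)+O(\psi^2).\label{slope}
\end{align}
Thus $0<\lambda_k=O(\mu^2\psi)$, as (\ref{ind1}) requires.

For $k=2,3$, both $\phi$ and $\psi$ equal $0.9\mu+O(\mu^2)$, and $t=\mu$. Then (\ref{slope}) gives $\phi_k/\psi_k=1/9+O(\mu)$. For $k\ge4$, (\ref{ind2}) gives $\phi\le\mu/6$, so $t=2\phi+O(\psi^2)$ and
\[
\frac{\phi_k}{\psi_k}-\frac19
=-\frac45\left(\frac{\phi_{k-2}}{\psi_{k-2}}-\frac19\right)+O(\mu).
\]
In both cases (\ref{ind2}) holds for small $\mu$. It implies $0<\phi_k\le\psi_k$, which completes the induction.

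Finally, the first coordinates $u_k=v_k\psi_k$ are positive and decreasing, and $v_k-v_{k+1}=\phi_k(u_k-u_{k+1})$. Hence $0<u_k\le\mu$ and $1-\mu^2\le v_k\le1$. The iterates stay in the square, and $\norm{\nabla f(x_k)}\ge v_k\ge1/2$. \hfill$\square$

\subsection{The Constants $Q_L$ and $f^l$}

The next two examples are one-dimensional. There $y^Ty/s^Ty=y/s\le\rho$, so Assumption~3 holds without clipping.

First, suppose that $Q_L$ is defined with $\gamma^{-1}$. Take $f(x)=\sin x$, $x_0=0$, $\rho=L_f=M_f=1$ and $\bar\eta=2Q_L^2$. For $N=2$, the left side of (\ref{main}) is at least $1/2$. The right side is $2(Q_U/Q_L)^2\le2\gamma^2Q_U^2$, which tends to zero as $\gamma\to0$ with $\beta$ and $\delta$ fixed.

Second, suppose that $f^l=\min_{k<N}f(x_k)$. Take $f(x)=\rho x^2/2$, $x_0=1$, $L_f=\beta=\gamma=\rho$ and $\delta=2\rho$. Then $Q_L=\rho$ and $Q_U=K\rho$ for an absolute constant $K$. Choosing $\rho=K$ gives $\eta_0=2/\rho$ and $x_1=-1$. The objective never increases afterwards, by $\eta_1<\eta_0$ and (\ref{descent}), so we may take $M_f=\rho/2$. For $N=2$, the right side of (\ref{main}) is then zero, while the left side is $\rho^2$.

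\section{Conclusion}

The convergence bound for Sd-REG-LBFGS has been derived from one identity for the update and one telescoping sum. After the three necessary corrections, the bound holds in its original form for nonconvex objectives, with no bound on the second moment of the gradient. The examples also show that damping and regularization alone do not ensure convergence on nonconvex problems, whereas clipping the initial scaling restores the guarantee.

\end{document}
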